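# Factored-Reward Bandits: Finite-Time Instance Optimality and Minimax Optimality with One Anytime Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Factored-Reward Bandit (FRB), the learner picks one arm in each of $d$ components, observes one outcome per component, and earns their product. The optimal coefficient $\underline C$ of $\log T$ in the regret has so far been attained only asymptotically. We propose `F-Sync`, an anytime algorithm whose components coordinate through one shared random number per round. At every horizon, its regret is at most $\underline C\log T$ plus a lower-order term that depends on the gaps only through $\underline C$. It also attains the minimax rate with no logarithmic factor. We complement these guarantees with finite-time lower bounds. For two-armed components with unit Gaussian noise and $d\ge\log T$, the best uniform multiple of $\underline C$ is $\log T+\Theta(\sqrt{\log T\log d}+\log d)$, and a tuning of `F-Sync` attains it.

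## 1. Introduction

Consider a production line whose yield is the product of the yields of its stages. A batch already spoiled by an experiment at one stage is a cheap occasion to experiment at the others. An efficient learner should therefore try the poor options of different stages in the same rounds.

Mussi et al. (2024) formalized such problems as *Factored-Reward Bandits*. They proved a worst-case lower bound of order $\sigma\sum_i\sqrt{k_iT}$ and an asymptotic instance-dependent lower bound $\underline C\log T$, and gave a separate algorithm for each. `F-UCB` is anytime and has worst-case regret of order $\sigma\sum_i\sqrt{k_iT\log T}$, but its instance-dependent bound can exceed $\underline C\log T$ by a factor of order $d$. `F-Track` attains $\underline C$ in the limit (their Theorem 5.1). It needs the horizon and has no worst-case guarantee, and its analysis applies only once $\log T$ is at least of order $(\sigma/\Delta_{\min})^4$, where $\Delta_{\min}$ is the smallest gap. They left open non-asymptotic instance optimality and rewards other than the product.

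**Contributions** We resolve the first question and address the second for a class of rewards. The setting is recalled in Section 2.

- In Section 3, we show that any guarantee proportional to $\underline C$ has a factor of at least $\log T+\Omega(\sqrt{\log T\log d}+\log d)$ (Theorem 3.1). We also quantify the further cost of worst-case guarantees on the components (Theorem 3.2).
- In Section 4, we present `F-Sync`. It is minimax optimal up to a constant (Theorem 4.1) and has a finite-time bound with leading term exactly $\underline C\log T$ (Theorem 4.2). One algorithm thus improves on the guarantees of both `F-UCB` and `F-Track`. The bounds extend to multilinear rewards with non-negative coefficients (Remark 4.1).

Appendix A discusses related work and credits the ideas we borrow. Appendix B contains the complete proofs.

## 2. Factored-Reward Bandits

**Problem Formulation** Component $i\in[d]$ has $k_i\ge2$ arms. Let $K=\sum_ik_i$ and $k_{\max}=\max_ik_i$. Arm $(i,j)$ yields i.i.d. $\sigma^2$-subgaussian observations with mean $\mu_{i,j}\in[0,1]$, independently of the other arms, and $\sigma>0$ is known. In round $t$, the learner plays $\mathbf a(t)\in\prod_i[k_i]$, sees one observation from each chosen arm, and earns their product. We write
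$$\mu_i^*=\max_j\mu_{i,j},\qquad\Delta_{i,j}=\mu_i^*-\mu_{i,j},\qquad\Delta_{\mathbf a}=\prod_i\mu_i^*-\prod_i\mu_{i,a_i}.$$

**Learning Problem** The regret is $R_T=\sum_{t\le T}\Delta_{\mathbf a(t)}$. The regret of component $i$ is $R_T^{(i)}=\sum_{t\le T}\Delta_{i,a_i(t)}$, and telescoping the product gives $R_T\le\sum_iR_T^{(i)}$.

Let $L_{i,j}=2\sigma^2/\Delta_{i,j}^2$, which is $+\infty$ for optimal arms. For an instance $\boldsymbol\nu$ with a unique optimal action vector, define
$$\underline C(\boldsymbol\nu)=\min\Big\{\sum_{\mathbf a}n_{\mathbf a}\Delta_{\mathbf a}\;:\;n_{\mathbf a}\ge0,\ \sum_{\mathbf a:a_i=j}n_{\mathbf a}\ge L_{i,j}\text{ whenever }\Delta_{i,j}>0\Big\}.\tag{1}$$
This is the constant in the asymptotic lower bound of Mussi et al. (2024, Theorem 3.3) for Gaussian observations. The letter $c$ denotes positive universal constants that may change from line to line.

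## 3. Regret Lower Bounds

Let $\mathcal V_d$ be the set of FRBs with $k_1=\dots=k_d=2$, Gaussian noise of variance $1$, and a unique optimal action vector. We measure the finite-time instance optimality of an algorithm $\mathfrak A$, which may know $T$, by
$$\Lambda_T(\mathfrak A)=\sup_{\boldsymbol\nu\in\mathcal V_d}\mathbb E[R_T]/\underline C(\boldsymbol\nu).$$

**Theorem 3.1 (Finite-Time Instance-Dependent Lower Bound).** *Let $d\ge2$, and let $T\ge\log d$ be larger than a universal constant. Every algorithm satisfies*
$$\Lambda_T(\mathfrak A)\ge\log T+c\big(\sqrt{\log T\log d}+\log d\big).$$

*Proof Sketch.* If all suboptimal arms have mean zero, the regret is governed by the component that explores longest. This maximum of $d$ fluctuating sample sizes produces the square-root term. ∎

**Theorem 3.2 (Cost of Component-Wise Worst-Case Guarantees).** *Let $d$ be larger than a universal constant, $T\ge\log^2d$, and $1\le A\le\sqrt{\log d}/32$. If $\mathfrak A$ satisfies $\sum_i\mathbb E[R_T^{(i)}]\le Ad\sqrt T$ on $\mathcal V_d$, then $\Lambda_T(\mathfrak A)\ge c\log^2d/A^2$.*

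*Proof Sketch.* The hypothesis limits the exploration of a typical component so much that, with constant probability, some component misses its best arm. ∎

## 4. An Anytime Worst-Case and Instance-Optimal Algorithm

The solution of (1) is a table in which each component lists its suboptimal arms from worst to best, on intervals of length $L_{i,j}$ (Mussi et al., 2024, Theorem 3.4). `F-Sync` (*Factored Synchronized exploration*) lets each component estimate its own row. In odd rounds, all components read their rows at the *same* random position.

Time is divided into epochs $p=0,1,\dots$, and epoch $p$ consists of the rounds $T_{p-1}<t\le T_p$. For a parameter $\theta\in[0,1]$, set
$$Q_p=K^{2^p},\quad T_p=2^{Q_p},\quad\ell_p=100\log Q_p,\quad m_p=\lceil\ell_p^\theta\rceil,\quad T_{-1}=T_{-2}=0.$$
An arm is either *parked* or *unparked*. All arms are unparked at the start of each epoch, and samples are never discarded.

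**Algorithm 1: `F-Sync`.** In round $t$ of epoch $p$, draw one uniform $U_t\in(0,1)$. Each component then acts as follows. Here $k$ is its number of arms, and $N_j$ and $\hat\mu_j$ are the count and sample mean of arm $j$ before the round.

1. *Initialization.* If $t\le k$, play arm $t$ and skip the other steps.
2. *Parking.* Let $r_j=\sigma\sqrt{\ell_p/N_j}$, $b=\max_j(\hat\mu_j-r_j)$, and $g_j=b-\hat\mu_j$. Let $\rho$ be the largest $r_j$ among unparked arms ($0$ if there are none). While some unparked arm has $g_j>25\rho$, park it and update $\rho$.
3. *Safety.* A parked arm is *doubtful* if $g_j\le r_j+\sigma\sqrt{2\log(t/N_j)/N_j}$. Let $\mathcal C$ be the set of doubtful arms.
4. *Tracking.* For each parked arm, let
$$s_j=\max\{r_j,\rho\},\qquad\hat\Delta_j=\max\{g_j-9s_j,\,r_j\},\qquad\hat L_j=\frac{2\sigma^2}{\hat\Delta_j^2}\Big(1+2\sqrt{\ell_p/N_j}\Big)^2.$$
Starting from $0$, give the parked arms consecutive right-open intervals of length $\hat L_j$, in non-increasing order of $\hat\Delta_j$. If $t$ is odd, $t\ge k\ell_p$, and $tU_t/2$ lies in the interval of $j$, call $j$ *tracked* and add it to $\mathcal C$.
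5. *Probing.* If $2m_p$ divides $t$, add all unparked arms to $\mathcal C$.
6. *Play.* If $\mathcal C\neq\emptyset$, play a least-pulled arm of $\mathcal C$. Otherwise, play an unparked arm maximizing the *index* $\hat\mu_j+\sigma\sqrt{t/k}/N_j$.

Step 6 is well defined, because the arm attaining $b$ is either unparked or doubtful. A round takes $\mathcal O(K\log K)$ time. Below, we write
$$\bar\ell=\log(K+\log T).$$

### 4.1. Worst-Case Regret Analysis

**Theorem 4.1 (Worst-Case Upper Bound).** *For every FRB, $T\ge1$, and $i\in[d]$, `F-Sync` satisfies $\mathbb E[R_T^{(i)}]\le c\big(\sigma\sqrt{\bar\ell^{\,1-\theta}k_iT}+k_i\big)$. In particular, for $\theta=1$,*
$$\mathbb E[R_T]\le c\Big(\sigma\sum_i\sqrt{k_iT}+K\Big).$$

*Proof Sketch.* Probing occupies a fraction $1/(2m_p)$ of the rounds, which offsets the factor $\ell_p$ in its confidence radius. Tracking and index pulls each cost $\mathcal O(\sigma\sqrt{k_iT})$. ∎

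This matches the lower bound of Mussi et al. (2024, Theorem 3.1), up to a constant and the additive $K$ that also appears for `F-UCB`.

### 4.2. Instance-Dependent Upper Bound

**Theorem 4.2 (Finite-Time Instance-Dependent Upper Bound).** *For every FRB with a unique optimal action vector and every $T\ge1$, `F-Sync` satisfies*
$$\mathbb E[R_T]\le\underline C\log T+c\,\Big(\underline C+\min\{k_{\max},\underline C/\sigma^2\}\Big)\Big(\sqrt{\bar\ell\log T}+\bar\ell^{\,1+\theta}\Big).$$

*Proof Sketch.* Reading the true table at position $tU_t/2$ costs at most $2\underline C/t$, which sums to about $\underline C\log T$ over the odd rounds. The estimated table is accurate near that position, with relative error of order $\sqrt{\ell_p/(\ell_p+\log(1/U_t))}$. Pulls of unparked arms are not synchronized, but a comparison with the table bounds their cost without a factor $d$. ∎

With $\theta=1$, `F-Sync` is therefore anytime, minimax optimal, and asymptotically optimal. With $\theta=0$ and $\sigma$ bounded away from zero, its regret is $\mathcal O(\underline C\log(KT))$ at every horizon. On $\mathcal V_d$, Theorem 3.1 and Theorem 4.2 with $\theta=0$ give the following.

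**Corollary 4.3 (Optimal Uniform Multiple).** *Under the conditions of Theorem 3.1, if $d\ge\log T$, then*
$$\inf_{\mathfrak A}\Lambda_T(\mathfrak A)=\log T+\Theta\big(\sqrt{\log T\log d}+\log d\big).$$

For fixed $\theta>0$, apply Theorem 3.2 with $A$ of order $(\log d)^{(1-\theta)/2}$. It shows that no algorithm with the component-wise guarantee of Theorem 4.1 can lower the exponent $1+\theta$ in Theorem 4.2.

**Remark 4.1 (About other rewards).** Replace the product by a multilinear polynomial with non-negative coefficients summing to at most one, and define $\Delta_{\mathbf a}$ and (1) accordingly. The upper bounds use the reward only through the properties in Lemma B.1(a), which such combinations of products preserve. Theorems 4.1 and 4.2 therefore hold for all these rewards at once, and `F-Sync` need not know the polynomial.

## 5. Discussion and Conclusions

One shared random number per round is enough coordination to attain the optimal instance-dependent constant in finite time, together with the minimax rate.

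Some gaps remain. For $d<\log T$, our upper and lower remainders on $\mathcal V_d$ differ by a factor of at most order $\sqrt{\log\log T}$. Theorem 3.2 assumes a worst-case guarantee on the component regrets, and we do not know whether a guarantee on $R_T$ alone also forces the $\log^2d$ term. Finally, our numerical constants are large, and we make no claim about empirical performance.

## A. Additional Related Works

**Factored and Structured Bandits** The closest work is Mussi et al. (2024), whose journal version (2025) adds best arm identification. In the model of Zimmert & Seldin (2018), only the total reward is observed. Lattimore & Szepesvári (2017) and Combes et al. (2017) obtain asymptotic optimality by tracking a lower bound, and Cuvelier et al. (2021) make this efficient for linear semi-bandits. Ye et al. (2025) remove the $\log T$ factor from worst-case bounds for optimistic semi-bandit algorithms.

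**Simultaneous Optimality** For $d=1$, minimax and asymptotic optimality are known to be compatible (Garivier et al., 2018; Lattimore, 2018). Running such an algorithm in each component already gives the rate of Theorem 4.1. However, the resulting instance-dependent bound can be $d$ times $\underline C\log T$. The new upper bound here is Theorem 4.2, together with its compatibility with the minimax rate.

**Borrowed Ideas** Exploration probabilities of order $1/t$ appear in Auer et al. (2002), and Seldin & Lugosi (2017) tune them with lower confidence bounds on the gaps. Parking is successive elimination (Even-Dar et al., 2006) with iterated-logarithm intervals (Jamieson et al., 2014). The level $\log(t/N)$ goes back to Lai (1987). A bonus proportional to $1/N$ is used by Simchi-Levi et al. (2022), and we analyze it in the manner of MOSS (Audibert & Bubeck, 2009; Degenne & Perchet, 2016). Second-order terms given by Gaussian maxima also arise in sequential multiple testing (Liu & Song, 2026).

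## B. Proofs and Derivations

We draw all samples in advance and write $\hat\mu_j[n]$ for the mean of the first $n$ samples of arm $j$. When a component and an epoch are fixed, we drop the indices $i$ and $p$, and $*$ denotes a fixed optimal arm. The status of an arm in a round is its status after Step 2.

**Good events.** Let $\Pi_j(t)$ be the sum, over rounds $u<t$, of the conditional probability of playing $j$ in round $u$ given the rounds before $u$. Let $\mathcal E_p$ be the event that, for all arms of all components,
$$|\hat\mu_j[n]-\mu_j|\le\sigma\sqrt{\ell_p/n}\quad(n\le T_p),\qquad\sqrt{\Pi_j(t)}\le\sqrt{N_j(t)}+\sqrt{\ell_p}\quad(k<t\le T_p).\tag{2}$$
Let $\mathcal G_0=\mathcal E_0$ and $\mathcal G_p=\mathcal E_{p-1}\cap\mathcal E_p$ for $p\ge1$. A round of epoch $p$ is *good* if $\mathcal G_p$ holds, and *bad* otherwise.

**Profiles.** For $\mathbf x\in\mathbb R_+^d$, let $G(\mathbf x)=\prod_i\mu_i^*-\prod_i(\mu_i^*-x_i)^+$, so that $\Delta_{\mathbf a}=G((\Delta_{i,a_i})_i)$. Suppose that the optimal action vector is unique. For weights $w\ge0$ on the suboptimal arms and $x\ge0$, define
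$$q_i^w(x)=\max\Big\{\Delta_{i,j}:\sum_{j':\Delta_{i,j'}\ge\Delta_{i,j}}w_{i,j'}>x\Big\},\qquad\Phi(w)=\int_0^\infty G(q^w(x))\,dx,$$
$$H_{i,j}=\sum_{j'\in[k_i]}\min\{L_{i,j},L_{i,j'}\},\qquad\gamma_i(x)=\max\{\Delta_{i,j}:H_{i,j}>x\},$$
$$\bar q_i(x)=\mathbb 1\{x<k_i\}\max_j\Delta_{i,j},\qquad\kappa=\int_0^\infty G(\bar q(x))\,dx.$$
The maxima range over suboptimal arms, and $\max\emptyset=0$. All three profiles are non-increasing in $x$.

### B.1. Proofs of the Theorems

#### Proof of Theorem 3.1

Write $u=\log T$ and $\Lambda=\Lambda_T(\mathfrak A)$. Let $N_{i,2}$ be the total number of pulls of arm $(i,2)$.

**Part 1: The square-root term.** The maximum $M$ of $d'\ge2$ independent standard Gaussians satisfies $\mathbb EM\ge c_0\sqrt{\log d'}$ and $\mathbb EM^4\le c\log^2d'$, for a universal $c_0\in(0,1]$. Let $d'=\min\{d,\lfloor T^{c_0^2/16}\rfloor\}$. We prove that
$$\Lambda\ge u+\tfrac{c_0}2\sqrt{u\log d'}.\tag{3}$$
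We may assume $\Lambda\le2u$, since otherwise (3) is immediate.

Let $\epsilon=1/u$, and let $\boldsymbol\nu$ have means $(1-\epsilon,0)$ in every component. Every suboptimal action vector has gap $v=(1-\epsilon)^d$, and $\underline C(\boldsymbol\nu)=2v/(1-\epsilon)^2$. With $N=\max_{i\le d'}N_{i,2}$, we have $R_T\ge vN$. Hence $\Lambda\ge(1-\epsilon)^2\,\mathbb EN/2$, and because $\Lambda\le2u$,
$$\Lambda\ge\mathbb EN/2-c.\tag{4}$$

Let $\boldsymbol\nu^i$, with law $\mathbb P_i$, be obtained by setting $\mu_{i,2}=1$. With $v'=(1-\epsilon)^{d-1}$,
$$\underline C(\boldsymbol\nu^i)\le2v'/(1-\epsilon)^2+2v'/\epsilon\le4uv'.$$
Under $\boldsymbol\nu^i$, every round without $(i,2)$ costs at least $\epsilon v'$. Therefore $\mathbb P_i(N_{i,2}\le T/2)\le16u^3/T$.

Fix an integer $1\le n\le u^2\le T/2$. Let $Z_i$ be the sum of the first $n$ samples of $(i,2)$ divided by $\sqrt n$, and let $M=\max_{i\le d'}Z_i$. The event $\{N_{i,2}\le n\}$ does not depend on later samples of that arm. Changing the measure of the first $n$ samples gives, for every $z$,
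$$\mathbb P(N\le n)\le\mathbb P(M<z)+\sum_{i\le d'}\mathbb P(N_{i,2}\le n,\,Z_i\ge z)\le\mathbb P(M<z)+\frac{16d'u^3}Te^{n/2-z\sqrt n}.$$
Let $\beta=\log(T/(16d'u^5))$, which lies in $[u/2,u]$ for large $T$, and take $z=\sqrt n/2-\beta/\sqrt n$. The last term then equals $u^{-2}$. Moreover, $M\ge z$ is equivalent to $\sqrt n\le X:=M+\sqrt{M^2+2\beta}$.

The law of $X$ does not depend on $n$, and $\mathbb EX^4\le cu^2$. Summing over $n$,
$$\mathbb EN\ge\mathbb E\min\{X^2,u^2\}-2\ge\mathbb EX^2-\frac{\mathbb EX^4}{u^2}-2\ge\big(\mathbb EM+\sqrt{2\beta}\big)^2-c.$$
By (4), $\Lambda\ge u+c_0\sqrt{u\log d'}-\log d'-c\log u$. For large $T$, each subtracted term is at most $\frac{c_0}4\sqrt{u\log d'}$. This proves (3).

If $\log d<16u$, then $\log d'\ge c\log d$ and $\log d\le4\sqrt{u\log d}$, so the theorem follows.

**Part 2: The case $\log d\ge16u$.** Give each component the means $(1,0)$ or $(0,1)$, independently and uniformly, so that $\underline C=2$. Let $n=\lfloor\log d\rfloor\le T$, and reveal the first $n$ samples of every arm to the learner.

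The Bayes rule errs in each component independently, with probability $\mathbb P(\mathcal N(0,1)>\sqrt{n/2})\ge ce^{-n/2}\ge c/\sqrt d$. Each of the first $n$ actions is thus optimal with probability at most $e^{-c\sqrt d}\le1/2$. It follows that $\Lambda\ge n/4\ge(\log d)/8$, and hence $\Lambda-u\ge(\log d)/16$. Since $\sqrt{u\log d}\le\log d$, the theorem follows. ∎

#### Proof of Theorem 3.2

Let $\Delta=\log d/(64A\sqrt T)$ and $n=\lfloor8A\sqrt T/\Delta\rfloor$. Then $n\le T/2$ and $\Delta^2n\le(\log d)/8$. Draw independent fair bits $\omega_i$, and give component $i$ the means $(\Delta,2\Delta\omega_i)$.

After $n'$ samples of $(i,2)$ with sum $S$, the log-likelihood ratio of $\omega_i=1$ against $\omega_i=0$ is $2\Delta S-2\Delta^2n'$. Let $B_i$ be the event that $N_{i,2}\le n$ and that this ratio is at least $-\frac12\log d$ after round $T$.

The hypothesis and Markov's inequality give $\sum_i\mathbb P(\omega_i=0,N_{i,2}>n)\le d/8$. Given $\omega_i=0$, Kolmogorov's inequality shows that the ratio falls below $-\frac12\log d$ within $n$ samples with probability at most $8/\log d\le1/4$. Hence $\sum_i\mathbb P(B_i)\ge d/4$. With probability at least $1/8$, at least $d/8$ of the events $B_i$ therefore occur.

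Given the history, the bits are independent, and on $B_i$ the posterior probability of $\omega_i=1$ is at least $1/(2\sqrt d)$. So, with probability at least $(1-e^{-\sqrt d/16})/8\ge1/16$, some $i$ has $\omega_i=1$ and $N_{i,2}\le T/2$. In that case $R_T\ge Tv/4$, where $v=\prod_i\mu_i^*$. Since $\underline C\le2v/\Delta^2$, we obtain $\Lambda_T\ge\mathbb E[R_T/\underline C]\ge T\Delta^2/128$. ∎

#### Proof of Theorem 4.1

Let $\bar p$ be the epoch containing $T$. Either $\ell_{\bar p}=100\log K$ or $\ell_{\bar p}=200\log Q_{\bar p-1}\le200\log\log_2T$. In both cases $\ell_{\bar p}\le c\bar\ell$.

Fix a component. Initialization costs at most $k$. By Lemma B.8, the bad rounds cost at most
$$\sum_{j:\Delta_j>0}\Delta_j\min\{T,c(L_j+1)K^{-3}\}\le c(\sigma\sqrt T+1).$$
No arm is doubtful in a good round (Lemma B.6), so three kinds of pulls remain.

**Part 1: Probing pulls.** The arm $j$ played is a least-pulled unparked arm. If its count is $n$, Lemma B.5 gives $\Delta_j\le28\sigma\sqrt{\ell_p/n}$. Each pair $(j,n)$ occurs once, and epoch $p$ has at most $\min\{T,T_p\}/(2m_p)$ probing rounds. By Cauchy–Schwarz, they cost at most $c\sigma\sqrt{k\min\{T,T_p\}\ell_p^{1-\theta}}$. Since $T_{p+1}\ge4T_p$, the sum over epochs is at most $c\sigma\sqrt{kT\bar\ell^{\,1-\theta}}$.

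**Part 2: Tracking pulls.** By Lemma B.5, parked arms have $\hat\Delta_j\ge\Delta_j/2$ and $\Delta_j\ge24r_j$. Thus
$$\Delta_j\hat L_j\le\frac{16\sigma^2}{\Delta_j}\Big(1+\frac{4\ell_p}{N_j}\Big)\le\sigma\big(\sqrt{N_j}+4\sqrt{\ell_p}\big).$$
In a good round with $t\ge k\ell_p$, this gives $\sum_{j\text{ parked}}\Delta_j\hat L_j\le5\sigma\sqrt{kt}$. Whether this last inequality holds is determined before $U_t$ is drawn, and $j$ is tracked with conditional probability at most $2\hat L_j/t$. The expected cost is thus at most $\sum_{t\le T}10\sigma\sqrt{k/t}\le20\sigma\sqrt{kT}$.

**Part 3: Index pulls.** Let $\xi_t=\sup_n(\mu^*-\hat\mu_*[n]-\sigma\sqrt{t/k}/n)^+$. Ville's inequality, applied to the exponential supermartingale with parameter $2x/\sigma^2$, gives $\mathbb P(\xi_t>x)\le\exp(-2x\sqrt{t/k}/\sigma)$. Hence $\mathbb E\xi_t\le\frac\sigma2\sqrt{k/t}$. Pulls with $\Delta_j\le2\xi_t+\sigma\sqrt{k/T}$ thus cost at most $3\sigma\sqrt{kT}$.

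In a good round, arm $*$ is unparked, so the index of the played arm is at least $\mu^*-\xi_t$. Any other index pull, of arm $j$ at count $n$, therefore has
$$\Delta_j>\sigma\sqrt{k/T}\qquad\text{and}\qquad\hat\mu_j[n]-\mu_j+\sigma\sqrt{T/k}/n\ge\Delta_j/2.$$
The expected number of such $n$ is at most
$$\frac{4\sigma\sqrt{T/k}}{\Delta_j}+\sum_{n\ge1}e^{-n\Delta_j^2/(32\sigma^2)}\le\frac{4\sigma\sqrt{T/k}}{\Delta_j}+\frac{32\sigma^2}{\Delta_j^2}.$$
Multiplying by $\Delta_j$ and summing over these arms gives at most $36\sigma\sqrt{kT}$. ∎

#### Proof of Theorem 4.2

Let $D=\underline C+\kappa$, and let $\bar p$ be as above. By Lemma B.2, it suffices to bound the regret by $\underline C\log T+cD(\sqrt{\ell_{\bar p}\log T}+\ell_{\bar p}^{1+\theta})$.

**Part 1: Bad rounds.** Let $\mathbf e_i$ be the $i$-th unit vector. By Lemma B.1, $\Delta_{\mathbf a}\le\sum_iG(\Delta_{i,a_i}\mathbf e_i)$. By monotonicity, $\sum_jw_{i,j}G(\Delta_{i,j}\mathbf e_i)\le\Phi(w)$ for every $i$. Lemma B.8 then bounds the cost of the bad rounds by $cdK^{-3}\Phi(L+\mathbf 1)\le cD$.

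In a good round, each played arm is an initialization arm, an unparked arm, or a tracked arm. We bound its gap by one of a few functions of $(t,U_t)$. Because $G(\mathbf x\vee\mathbf y)\le G(\mathbf x)+G(\mathbf y)$, we may apply $G$ to each vector of bounds separately and add the results.

**Part 2: Initialization and unparked arms.** Let $j$ be suboptimal and unparked in a good round $t>k$, and let $\tau=t-T_{p-1}$. Every probing round of the epoch up to $t$ plays a least-pulled unparked arm $j'$. By Lemma B.5, its count is at most $392\ell\min\{L_j,L_{j'}\}$. There are thus at most $392\ell H_j$ such rounds, and
$$\tau<k+2m(392\ell H_j+1)\le2mk+784m\ell H_j.$$
Consequently,
$$\Delta_j\le\bar q_i\Big(\frac\tau{4m}\Big)\vee\gamma_i\Big(\frac\tau{1568m\ell}\Big).$$
This bound also covers initialization. Apply $G$, sum over $\tau\ge1$, and use Lemma B.2. The cost in epoch $p$ is at most $cm_p\ell_pD$. Since $\ell_p$ doubles with $p$, the total is at most $cD\ell_{\bar p}^{1+\theta}$.

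**Part 3: Tracked arms.** With the constant $c_1$ of Lemma B.7, let $w(\eta)=L+c_1\eta(L+\mathbf 1)$. Lemmas B.1 and B.2 give $\Phi(w(\eta))\le\underline C+c_1\eta D$.

Let $j$ be tracked in a good round $t$, and write $U=U_t$. Let $J$ be the set of parked arms $j'$ with $\hat\Delta_{j'}\ge\hat\Delta_j$. Suppose that (7) of Lemma B.7 holds on $J$ with a common $\eta$. Then every $j'\in J$ has $\Delta_{j'}\ge\hat\Delta_j\ge\Delta_j/(1+30\eta)$, and $tU/2<\sum_{j'\in J}w(\eta)_{j'}$. By the definition of $q$,
$$\Delta_j\le(1+30\eta)\,q_i^{w(\eta)}(tU/2).\tag{5}$$
We distinguish four cases.

*Case 1: $T_{p-1}<t<2T_{p-1}$.* Use (5) with $\eta=1$. Integrating over $U$ bounds the cost by $cD/t$ per round, hence by $cD$ per epoch. The total is at most $cD\ell_{\bar p}$.

*Case 2: $U<1/T$.* These rounds cost at most $\max_{\mathbf a}\Delta_{\mathbf a}\le\kappa$ in expectation.

*Case 3: $4L_j>t\sqrt U$.* Then $\Delta_j\le q_i^L(t\sqrt U/4)$, and
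$$\int_0^1\sum_{t\ge1}G\big(q^L(t\sqrt U/4)\big)\,dU\le\int_0^1\frac{4\underline C}{\sqrt U}\,dU=8\underline C.$$

*Case 4: None of the above.* Every $j'\in J$ has $\Delta_{j'}\ge\Delta_j/2$, so $L_{j'}\le4L_j\le t\sqrt U$. Lemma B.7 with $z=U^{-1/2}$ shows that (5) holds with
$$\eta_U=\sqrt{\ell_{\bar p}\big/\big(\ell_{\bar p}+\tfrac12\log(1/U)\big)}.$$
For fixed $U$, the points $tU/2$ with odd $t\ge3$ exceed $U$ and are spaced $U$ apart. By monotonicity, $\sum_tG(q^w(tU/2))\le\Phi(w)/U$ over these $t$. The cost is therefore at most
$$\int_{1/T}^1(1+30\eta_U)(\underline C+c_1\eta_UD)\frac{dU}U\le\underline C\log T+cD\int_0^{\log T}\sqrt{\frac{2\ell_{\bar p}}y}\,dy\le\underline C\log T+cD\sqrt{\ell_{\bar p}\log T}.$$
Adding the three parts completes the proof. ∎

### B.2. Technical Lemmas

Lemmas B.1(b) and B.2 assume a unique optimal action vector. The other statements hold for every FRB.

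**Lemma B.1.** *(a) The function $G$ is continuous, non-decreasing, and submodular, with $0\le G(\mathbf x)\le\min\{1,\sum_ix_i\}$. Moreover, $G(\mathbf x\vee\mathbf y)\le G(\mathbf x)+G(\mathbf y)$, and $G(\lambda\mathbf x)\le\lambda G(\mathbf x)$ for $\lambda\ge1$.*

*(b) $\Phi(w)$ is the value of (1) with $w$ in place of $L$. Hence $\Phi(L)=\underline C$, and $\Phi$ is subadditive and positively homogeneous.*

*Proof.* (a) Continuity and monotonicity are clear, and the bound by $\sum_ix_i$ follows by telescoping. A product of non-negative non-increasing functions of separate variables is supermodular. So $G$ is submodular, which with $G\ge0$ gives the bound on $G(\mathbf x\vee\mathbf y)$. A product of non-negative, non-increasing, convex functions of one variable is convex. So $\lambda\mapsto G(\lambda\mathbf x)$ is concave, and it vanishes at $0$.

(b) For $w=L$, this is Theorem 3.4 of Mussi et al. (2024). We use the following inequality (Lorentz, 1953; Tchen, 1980): among random vectors with given finitely supported marginals, the comonotone one minimizes the expectation of any submodular function.

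A feasible solution has marginals $w'\ge w$. After normalization, it defines a random gap vector whose comonotone version is $q^{w'}$ read at a uniform position. Its cost is thus at least $\Phi(w')\ge\Phi(w)$. Conversely, the table listing the arms by decreasing gap on intervals of length $w_{i,j}$ is feasible and has cost $\Phi(w)$. ∎

**Lemma B.2.** *We have $\int_0^\infty G(\gamma(x))\,dx\le128\underline C$, and*
$$\max\{\Phi(\mathbf 1),\max_{\mathbf a}\Delta_{\mathbf a}\}\le\kappa\le\min\{k_{\max},64\underline C/\sigma^2\}.$$

*Proof.* Fix a component and suppose $H_j>x$. The optimal arm contributes to $H_j$ the same amount as $j$ itself, so the suboptimal arms contribute more than $x/2$. Split them into the classes
$$J_0=\{j':\Delta_{j'}\ge\Delta_j\},\qquad J_h=\{j':2^{-h}\Delta_j\le\Delta_{j'}<2^{1-h}\Delta_j\}\quad(h\ge1).$$
Since $\sum_{h\ge0}2^{-h/2}<4$, some class $J_h$ contributes more than $2^{-h/2}x/8$. On that class, $L_{j'}\ge4^{h-1}\min\{L_j,L_{j'}\}$. Hence $\sum_{j'\in J_h}L_{j'}>2^{3h/2}x/32$, and so $q_i^L(2^{3h/2}x/32)\ge2^{-h}\Delta_j$.

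We have shown that, coordinate-wise, $\gamma(x)\le\sup_h2^hq^L(2^{3h/2}x/32)$. Lemma B.1 gives
$$\int_0^\infty G(\gamma(x))\,dx\le\sum_{h\ge0}2^h\cdot32\cdot2^{-3h/2}\,\underline C\le128\underline C.$$

For the second claim, note that $q^{\mathbf 1}\le\bar q$, that $G(\bar q(x))=\max_{\mathbf a}\Delta_{\mathbf a}$ for $x<1$, and that $G\le1$. Finally, $H_{i,j}\ge2\sigma^2k_i$ implies $\bar q(x)\le\gamma(2\sigma^2x)$. ∎

**Lemma B.3.** *$\mathbb P(\mathcal G_p^c)\le2Q_p^{-10}$.*

*Proof.* Fix an arm and $h\in\{0,\dots,Q\}$. By the subgaussian maximal inequality, the first bound in (2) fails for some $n\in[2^h,2^{h+1})$ with probability at most $2e^{-\ell/4}$.

Let $x=\ell/4$ and $\lambda=\sqrt{x/2^h}$. The process $\exp((1-e^{-\lambda})\Pi_j-\lambda N_j)$ is a supermartingale, and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. Except with probability $e^{-x}$, we thus have $\Pi_j\le(1+\lambda)(N_j+x/\lambda)$ at all times. When $N_j\in[2^h,2^{h+1})$, the right side is at most $N_j+x+(1+\sqrt2)\sqrt{xN_j}\le(\sqrt{N_j}+\sqrt\ell)^2$.

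A union bound gives $\mathbb P(\mathcal E_p^c)\le3K(Q+1)Q^{-25}\le Q^{-20}$. The claim follows from $Q_{p-1}^2=Q_p$. ∎

**Lemma B.4.** *Fix a component and an integer $n\ge1$, and consider only the rounds after initialization.*

*(a) At most $kn$ rounds play an arm whose count is at most $n$.*

*(b) In each epoch, at most $4mkn$ rounds have an unparked arm whose count is at most $n$.*

*Proof.* (a) Each arm is played at most once at each count.

(b) Within an epoch, the unparked set shrinks and the counts grow, so these rounds are consecutive. Every probing round among them plays an arm of count at most $n$. By (a), the number of these rounds is less than $2m(kn+1)\le4mkn$. ∎

**Lemma B.5.** *On $\mathcal E_p$, in every round $t>k$ of epoch $p$, the optimal arms are unparked and every unparked arm has $\Delta_j\le28\rho$. Every parked arm satisfies*
$$\Delta_j>24s_j,\qquad\Delta_j/2\le\Delta_j-12s_j\le\hat\Delta_j\le\Delta_j-8s_j.$$

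*Proof.* By (2), $\mu^*-2r_*\le b\le\mu^*$, so
$$\Delta_j-r_j-2r_*\le g_j\le\Delta_j+r_j.\tag{6}$$
An unparked optimal arm has $g_j\le r_j\le\rho$, so it is never parked. Hence $r_*\le\rho$. An unparked arm has $g_j\le25\rho$, and (6) gives $\Delta_j\le28\rho$.

At the moment when $j$ is parked, $r_j\le\rho$ and $\Delta_j\ge g_j-r_j>24\rho$. Neither $r_j$ nor $\rho$ increases later in the epoch, so $\Delta_j>24s_j$ persists. By (6), $g_j-9s_j$ lies in the stated interval. It exceeds $r_j$, so it equals $\hat\Delta_j$. ∎

**Lemma B.6.** *On $\mathcal G_p$, no arm is doubtful in epoch $p$, and every arm parked in round $t$ of the epoch satisfies $N_j\ge L_j\log(t/N_j)$.*

*Proof.* Let $j$ be parked in round $t$. Write $N=N_j(t)$, $s=\max\{r_j(t),r_*(t)\}$, and $t_0=T_{p-2}$. Call a round $u\in(t_0,t)$ *regular* if $u\ge k\ell N$, arm $j$ is parked, and no doubtful arm has count at most $N$.

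A round with such a doubtful arm plays an arm of count at most $N$. By Lemma B.4 and $m\le2\ell$, the number $I$ of irregular rounds satisfies
$$I\le k\ell N+kN+8mkN\le18k\ell N.$$

*Tracking probabilities.* Let $u$ be odd and regular. It belongs to epoch $p-1$ or $p$, so Lemma B.5 applies to it. Every interval up to and including that of $j$ has length at most $4L_j(1+2\sqrt\ell)^2\le36\ell L_j$. This is at most $N/8$, because $\Delta_j>24r_j(t)$ means $N>288\ell L_j$. The interval of $j$ thus lies in $[0,u/2]$.

If $j$ is tracked, it is the unique least-pulled arm of $\mathcal C$. So it is played with conditional probability at least $2\hat L_j(u)/u$. Since $\ell_{p-1}=\ell/2$ for $p\ge1$, we have $s_j(u)\ge s/\sqrt2$, and therefore
$$\hat L_j(u)\ge\frac{2\sigma^2(1+\sqrt{\ell/N})^2}{(\Delta_j-5.5s)^2}.$$
Let $h$ be the sum of $2/u$ over the odd regular rounds. By (2), $\Pi_j(t)\le N(1+\sqrt{\ell/N})^2$. As $\Delta_j>5.5s$, these bounds give
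$$\Delta_j-5.5s\ge\sigma\sqrt{2h/N}.$$

*The harmonic sum.* At worst, the irregular rounds are the first $I$ odd rounds after $t_0$. Hence
$$h\ge\log\frac t{t_0+2I+1}\ge\log\frac t{2\max\{t_0,37k\ell N\}}.$$
If $t_0\le37k\ell N$, then $\log(t/N)\le h+\log(74k\ell)\le h+\ell/2$. Otherwise $p\ge2$, and $Q_{p-1}=Q_{p-2}^2$ gives $\log(2t_0)\le2\sqrt{\log t}$. Then $h\ge\log t-2\sqrt{\log t}$, so $\sqrt{\log t}\le\sqrt h+2$.

In both cases $\sqrt{2\log(t/N)}\le\sqrt{2h}+\sqrt\ell$. We conclude that
$$\Delta_j\ge4.5s+\sigma\sqrt{2\log(t/N)/N}.$$
This gives the bound on $N$. By (6), $g_j\ge\Delta_j-3s$, so $j$ is not doubtful. ∎

**Lemma B.7.** *There is a universal $c_1$ such that, on $\mathcal G_p$, every arm $j$ parked in round $t$ of epoch $p$ satisfies*
$$\Delta_j\le(1+30\eta)\hat\Delta_j,\qquad\hat L_j\le L_j+c_1\eta(L_j+1)\tag{7}$$
*with $\eta=1$. If also $t\ge2T_{p-1}$ and $L_j\le t/z$ for some $z\ge1$, then (7) holds for every $\eta\ge\sqrt{\ell_p/(\ell_p+\log z)}$.*

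*Proof.* Let $n$ be the least count of an unparked arm, and let $y=\min\{N_j,n\}/L_j$. Then $s_j/\Delta_j=\sqrt{\ell/(2y)}$, and Lemma B.5 gives $y\ge\ell$.

Under the additional assumptions, we claim that $\log z\le2y$. If $N_j\le n$, Lemma B.6 gives $y\ge\log(t/N_j)\ge\log z-\log y$, which suffices. If $n<N_j$, Lemma B.4(b) gives $t/2\le t-T_{p-1}\le5mkn$. Then $z\le10mky$, so $\log z\le\ell+\log y\le2y$.

Hence $\ell/y\le3\eta^2$ for the smallest $\eta$ allowed in each statement, and this $\eta$ is at most $1$. By Lemma B.5, $\Delta_j/\hat\Delta_j\le1+24s_j/\Delta_j\le1+30\eta$. Moreover,
$$\sqrt{\hat L_j}=\frac{\Delta_j}{\hat\Delta_j}\Big(\sqrt{L_j}+2\sqrt{\ell L_j/N_j}\Big)\le(1+30\eta)\big(\sqrt{L_j}+4\eta\big).$$
Squaring proves (7), which remains true for larger $\eta$. ∎

**Lemma B.8.** *The expected number of pulls of a suboptimal arm $j$ in bad rounds is at most $c(L_j+1)K^{-3}$.*

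*Proof.* Since $\sum_pQ_p^{-3}\le2K^{-3}$, it suffices to prove the bound $c(L_j+1)Q^{-3}$ for each epoch. Note that $k\le Q$, $\log T_p\le Q$, and $m\le2\ell\le200Q$.

Let $\mathcal W$ be the event that $|\hat\mu_{j'}[N]-\mu_{j'}|\le\sigma\sqrt{8Q/N}$ for all arms $j'$ and all $N\le T_p$. Its complement contributes at most $T_p\cdot2KT_pe^{-4Q}\le cQ^{-3}$ pulls.

Let $n=\lceil10^6QL_j\rceil$. For $N>n$, each of the radii $\sigma\sqrt{8Q/N}$, $\sigma\sqrt{\ell/N}$, and $\sigma\sqrt{2\log(t/N)/N}$ is at most $\Delta_j/100$. We split the rounds of the epoch into three groups.

*Early rounds.* These are the initialization rounds and the rounds in which the played arm or some unparked arm has count at most $n$. By Lemma B.4, there are at most $cQ^3(L_j+1)$ of them. By Lemma B.3, they contribute at most $cQ^{-7}(L_j+1)$ bad pulls in expectation.

*Misleading rounds.* These are the rounds $t$ such that, for some $N\le t$,
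$$\hat\mu_*[N]+\sigma\sqrt{\ell/N}+\sigma\sqrt{2\log(t/N)/N}<\mu^*-\Delta_j/2.$$
Cover $[1,t]$ by at most $cQ^2$ blocks $[n_0,n_1]$ with $n_1=(1+1/Q)n_0$. On one block, the maximal inequality bounds the probability of this event by
$$\exp\Big(-\frac Q{Q+1}\Big(\frac\ell2+\log^+\frac t{n_1}+\frac{n_0}{4L_j}\Big)\Big)\le Q^{-25}\,\frac{e\,n_1}t\,e^{-n_0/(8L_j)}\le cQ^{-25}\frac{L_j}t.$$
Summing over the blocks and over $t\le T_p$, the expected number of misleading rounds is at most $cQ^{-22}L_j$.

*Remaining rounds.* On $\mathcal W$, these rounds have $b\ge\mu^*-\Delta_j/2$. If $N_*>n$, this follows from the bounds on the radii. If $N_*\le n$, then arm $*$ is parked and not doubtful, because the round is not early. The inequality then follows because the round is not misleading.

Suppose that $j$ is played in such a round. Then $N_j>n$, $\rho\le\Delta_j/100$, and $g_j\ge0.49\Delta_j$. So $j$ is parked and not doubtful, and it must be tracked. Moreover, $\hat\Delta_j\ge0.4\Delta_j$, which gives $\hat L_j\le c_2QL_j$ for a universal $c_2$.

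Let $Y$ count the rounds of the epoch in which $j$ is tracked with $\hat L_j\le c_2QL_j$. The conditional probabilities of these events sum to at most $\lambda=cQ^2L_j$ on every path, so $\mathbb EY^2\le\lambda+2\lambda^2$. By Cauchy–Schwarz and Lemma B.3,
$$\mathbb E[Y\mathbb 1\{\mathcal G_p^c\}]\le cQ^{-5}(1+\lambda)\le cQ^{-3}(L_j+1).\qquad∎$$
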